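# Sum-of-Squares Duality for the CDT Subproblem: A Logarithmic Lower Bound on the Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The CDT subproblem asks for the minimum of a nonconvex quadratic function over the intersection of two ellipsoids. It can be solved to any accuracy in polynomial time, although its Lagrangian dual may leave a gap. By the Positivstellensatz, the gap disappears if the multipliers are allowed to be rational functions built from sums of squares. We prove that the degree of such multipliers cannot be bounded independently of the dimension. For arbitrarily large $n$ we construct a CDT subproblem in $n$ variables that satisfies the Slater condition, has rational data of polynomial bit length, and has a positive, exponentially small optimal value. Every Positivstellensatz certificate of this positivity, formed from the objective and the two constraints, has degree $\Omega(\log n)$. Denominators, products of constraints and real coefficients of any size are allowed. It follows that a bounded number of branchings cannot close the gap at bounded degree, and that the Finsler–Calabi theorem has no sum-of-squares analogue of bounded degree for three quadratic forms.

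**Keywords:** CDT subproblem, quadratically constrained quadratic programming, strong duality, Positivstellensatz, sums of squares.

**Mathematics Subject Classification:** 90C20, 90C22, 90C26, 14P10.

## 1 Introduction

This paper studies certificates of lower bounds for the problem

$$
(CDT)\qquad \begin{array}{ll}\text{minimize} & q_0(x)\\ \text{subject to} & q_1(x)\le 0,\quad q_2(x)\le 0,\end{array}
$$

where $q_0,q_1,q_2$ are quadratic functions on $\mathbb R^n$, $q_1$ is strictly convex and $q_2$ is convex. Celis, Dennis and Tapia [12] introduced it as the step computation of a trust region method. With only the first constraint, a single Lagrange multiplier certifies the optimal value; see Sturm and Zhang [26]. With both constraints, Yuan [29] showed that the Hessian of the Lagrangian can be indefinite at a global solution. Sufficient conditions for strong duality were given in [27, 5]. Ai and Zhang [2] then found a necessary and sufficient one, which was extended in [13, 1].

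Their theorem says exactly when constant multipliers fail, and leaves open what should replace them. Stronger relaxations have been obtained by multiplying the constraints in various ways [9, 3, 10] and by splitting the feasible region [28]. Separately, Bienstock [6] deduced from an algorithm of Barvinok [4] that $(CDT)$ can be solved to any accuracy in polynomial time; see also [15, 22]. Those algorithms do not rely on convex duality. It is natural to ask whether some fixed strengthening of Lagrangian duality explains them.

A very general candidate is the Positivstellensatz of Krivine [17] and Stengle [24], on which Parrilo's semidefinite hierarchy [20] is based. It includes the certificates of Lasserre [18]. It also allows products of constraints and a denominator that depends on the instance. For fixed $n$, certificates of a fixed degree work for all instances; an explicit bound is in [19]. If that degree were independent of $n$, every strict lower bound for $(CDT)$ could be certified by a semidefinite program of polynomial size. This would be an exact S-lemma for two constraints.

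We show that the degree must grow at least logarithmically with $n$. The instances have two ellipsoidal constraints, a Slater point and polynomial bit length, and the bound to be certified is strictly below the optimal value. On them the hierarchy cannot succeed until its matrices have order $n^{\Omega(\log n)}$.

The closest earlier lower bounds are of two kinds. Those of Stengle [25], Reznick [21] and Scheiderer [23] concern a fixed denominator or a fixed semidefinite representation. They occur in fixed dimension, where an instance-dependent denominator restores a uniform degree bound. Those of Grigoriev [14], Grigoriev and Vorobjov [16], and Blekherman et al. [7, 8] allow general multipliers, but use a growing number of constraints or polynomials of degree above two. We know of no earlier unbounded lower bound for general Positivstellensatz certificates of a fixed number of quadratic inequalities on a compact set.

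Two ingredients of the proof have known origins. Ai and Zhang finish the proof of their Theorem 4.2 by observing that two mutually orthogonal null vectors of a Lorentz form are proportional. We use this observation to encode an arbitrarily long linear system, depending on one parameter, in three quadratic functions. The second ingredient is the classical fact that sums of squares vanish to even order, as used for example in [25]. A denominator can remove one parity obstruction. Our main step is to arrange about $\log n$ of them at nested scales, so that each one costs additional degree.

Section 2 defines the certificates and states the main theorem. Section 3 constructs a rational curve and a sequence of tubes around it. Section 4 bounds the growth of polynomials from one tube to the next. Section 5 builds the CDT subproblem and proves the theorem. Section 6 derives consequences for branching, for three quadratic forms and for Hilbert's 17th problem.

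Throughout, $\|\cdot\|$ is the Euclidean norm, polynomials have real coefficients, and $v(CDT)$ is the optimal value.

## 2 Polynomial multipliers and the main theorem

**Definition 2.1.** *A relation of order $D$ among $q_0,q_1,q_2$ is a polynomial identity*

$$
\sum_{I\subseteq\{0,1,2\}}\sigma_I(x)\prod_{i\in I}\bigl(-q_i(x)\bigr)=0, \tag{2.1}
$$

*where each $\sigma_I$ is a sum of squares of polynomials of degree at most $D$. The relation is nontrivial if some $\sigma_I$ is nonzero.*

The following certificates are all nontrivial relations.

1. A Lagrangian certificate of $v(CDT)\ge0$ says that $q_0+y_1q_1+y_2q_2$ is a sum of squares, with constants $y_i\ge0$. It has order one.
2. In Lasserre's hierarchy, $y_1$ and $y_2$ become sums of squares of polynomials.
3. If $y_1$, $y_2$ and the Lagrangian are sums of squares of rational functions, clearing denominators gives (2.1). The common denominator is $\sigma_{\{0\}}$.
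4. The Positivstellensatz [17, 24] states that $v(CDT)>0$ if and only if (2.1) holds, in some order, with $\sigma_\emptyset-1$ a sum of squares.

A bound $v(CDT)\ge\gamma$ is treated by replacing $q_0$ with $q_0-\gamma$. Orders are unchanged by invertible affine substitutions, so it does not matter whether the first constraint is normalized to the unit ball.

**Theorem 2.2.** *For every integer $D\ge1$ there are $n\le 2^{17D+15}$ and quadratic functions $q_0,q_1,q_2$ on $\mathbb R^n$, with rational coefficients of bit length $n^{O(1)}$, such that:*

(1) *$q_1$ and $q_2$ are strictly convex and are both negative at some point;*

(2) *$v(CDT)\ge 2^{-n^{O(1)}}>0$;*

(3) *there is no nontrivial relation of order $D$ among $q_0,q_1,q_2$.*

*The implied constants are absolute.*

Thus, for large $n$, the order needed for CDT subproblems in at most $n$ variables is at least $(\log_2n-15)/17$. Part (3) excludes every nontrivial identity (2.1), just as if the infeasible system $q_0,q_1,q_2\le0$ had a strictly feasible point.

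The theorem concerns exact or high-accuracy certification, and gives no unbounded lower bound at a fixed relative accuracy. It does not cover certificates that first adjoin the KKT equations. We do not know whether the logarithmic order is sharp.

## 3 A rational curve with many scales

Fix an integer $d\ge1$ and put

$$
H=4d+7,\qquad K_j=2^j(2d+8)\quad(0\le j\le H),\qquad N=K_H .
$$

Let $L_0=K_0$ and $L_j=K_j-K_{j-1}$ for $j\ge1$. These numbers are even and add up to $N$.

We write $A\lesssim B$ if $A\le 2^{N^c}B$ for an absolute constant $c$, and $A\approx B$ if this holds in both directions. These factors never depend on the parameter $\varepsilon\le1/2$ used below. We take

$$
\varepsilon=2^{-N^C},
$$

where $C$ is a large absolute integer, so that all of them are smaller than $1/\varepsilon$.

For a real variable $t$, set $s_j=t/\varepsilon^j$. Define

$$
f(t)=\prod_{j=0}^H\frac{s_j^{L_j}}{1+s_j^{L_j}}\ \ge 0,\qquad 
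\eta_j=\prod_{i<j}\varepsilon^{(j-i)L_i}.
$$

Then $\eta_0=1$ and $\eta_{j+1}=\varepsilon^{K_j}\eta_j$. Between $t=\varepsilon^{j+1}$ and $t=\varepsilon^j$, the function $f$ behaves like a multiple of $t^{K_j}$. Its exponent doubles at each scale.

Write $w\in\mathbb R^N$ in blocks $w_j\in\mathbb R^{L_j}$, $0\le j\le H$. Our curve $z(t)\in\mathbb R^N$ has the blocks

$$
z_j(t)=\frac{\eta_j}{1+s_j^{L_j}}\,\bigl(1,s_j,\dots,s_j^{L_j-1}\bigr)^T .
$$

Let $S_j$ be the orthogonal map $(u_1,\dots,u_{L_j})\mapsto(u_2,\dots,u_{L_j},-u_1)$, and let $e_j$ be the last unit vector of $\mathbb R^{L_j}$. Define affine maps $a,b$ and a residual $r$ by

$$
a(w)_j=\varepsilon^{-j}w_j,\qquad b(w)_j=S_jw_j+\eta_je_j,\qquad r(t,w)=t\,a(w)-b(w).
$$

Since $(s_jI-S_j)z_j(t)=\eta_je_j$, we have

$$
r(t,w)_j=(s_jI-S_j)\bigl(w_j-z_j(t)\bigr). \tag{3.1}
$$

**Lemma 3.1.** *There is an affine function $\ell(w)=1+\eta_H+c^Tw$, with $\|c\|\le N$ and rational coefficients of bit length $N^{O(1)}$, such that*

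$$
|\ell(w)-f(t)-\eta_H|\le\tfrac12N^2\|r(t,w)\|\qquad\text{for all }(t,w)\in\mathbb R^{1+N}. \tag{3.2}
$$

**Proof.** The denominators $1+s_j^{L_j}$ have simple roots on distinct circles, and $f(t)\to1$ as $t\to\infty$. Hence

$$
f(t)=1+\sum_{j=0}^H\frac{p_j(s_j)}{1+s_j^{L_j}},\qquad \deg p_j<L_j .
$$

The coefficients of the $p_j$ solve a nonsingular linear system of order $N$ with entries of bit length $N^{O(1)}$. They therefore have bit length $N^{O(1)}$.

At a root of $1+s_j^{L_j}$ we have $|s_i|=\varepsilon^{j-i}$ for every $i$. At such a root,

$$
|p_j(s_j)|=\prod_{i\ne j}\left|\frac{s_i^{L_i}}{1+s_i^{L_i}}\right|\le 2^H\eta_j .
$$

By Parseval's identity on these $L_j$ roots, the coefficient vector $c_j$ of $p_j/\eta_j$ has norm at most $2^H$. Put $c=(c_0,\dots,c_H)$. Then $\|c\|\le2^H\sqrt{H+1}\le N$ and $\ell(z(t))=f(t)+\eta_H$.

The matrix $S_j$ is normal and $S_j^{L_j}=-I$. Its eigenvalues are at distance at least $\sin(\pi/L_j)\ge2/N$ from the real axis. So (3.1) gives $\|w-z(t)\|\le\frac N2\|r(t,w)\|$, and (3.2) follows. $\square$

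For $0\le i,j\le H$ put $R_{ji}=\eta_j\min\{1,\varepsilon^{i-j}\}$. The *tube at scale $j$* is

$$
T_j=\bigl\{(t,w):\ \tfrac12\varepsilon^j\le t\le\varepsilon^j,\ \ \|w_i-z_i(t)\|_\infty\le2^{-4N}R_{ji}\ \text{ for all } i\bigr\}.
$$

**Lemma 3.2.** *At every point of $T_j$:*

(1) *$\ell(w)\ge\eta_H$ and $\frac12 4^{-N}\eta_j\le\ell(w)\le3\eta_j$;*

(2) *$N^2\|r(t,w)\|\le\ell(w)/2$;*

(3) *$\|a(w)\|_\infty\le2$ and $\|b(w)\|_\infty\le3$;*

(4) *$\|z_i(t)\|_\infty\le2R_{ji}$ for all $i\ge j$.*

**Proof.** For $i\le j$, the $i$th factor of $f(t)$ lies between $2^{-L_i-1}\varepsilon^{(j-i)L_i}$ and $\varepsilon^{(j-i)L_i}$. For $i>j$ it lies in $[\frac12,1]$. Thus $4^{-N}\eta_j\le f(t)\le\eta_j$.

We have $\|s_iI-S_i\|\le1+s_i$ and $(1+s_i)R_{ji}\le2\eta_j$. By (3.1),

$$
N^2\|r\|\le2N^{5/2}2^{-4N}\eta_j\le f(t)/4 .
$$

Now (3.2) gives $|\ell-f-\eta_H|\le f/8$, which proves (1) and (2).

Both $\|z_i(t)\|_\infty$ and $R_{ji}$ are at most $\varepsilon^i$. So $\|w_i\|_\infty\le2\varepsilon^i$, which proves (3).

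Finally, $\|z_j(t)\|_\infty\le\eta_j$. For $i>j$ we have $s_i\ge1$, and so $\|z_i(t)\|_\infty\le\eta_i/s_i\le2\eta_j\varepsilon^{i-j}$. This proves (4). $\square$

## 4 Growth of polynomials along the tubes

For a nonzero polynomial map $g:\mathbb R^{1+N}\to\mathbb R^k$, with $k$ arbitrary, define $M_j(g)$ and $\Delta_j(g)$ by

$$
M_j(g)=\max_{T_j}\|g\|>0,\qquad M_{j+1}(g)=\varepsilon^{\Delta_j(g)}M_j(g).
$$

For example, $\Delta_j(\ell)$ is close to $K_j$, and so doubles from one scale to the next. The following lemma says that, up to a small error, only an integer multiple of $K_{j-1}$ can be doubled in this way.

**Lemma 4.1.** *Let $g\neq0$ have degree at most $d$, and let $0\le j\le H-1$. There are integers $m,\zeta\ge0$ such that*

$$
\Delta_j(g)\le mK_j+\zeta+1. \tag{4.1}
$$

*If $j=0$, they satisfy $m+\zeta\le d$. If $j\ge1$, they satisfy*

$$
\Delta_{j-1}(g)\ge mK_{j-1}+\zeta-d-1. \tag{4.2}
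$$

**Proof.** Choose a unit vector $u$ with $M_j(u^Tg)=M_j(g)$. Since $M_{j\pm1}(g)\ge M_{j\pm1}(u^Tg)$, we may assume that $g$ is scalar. The proof has three parts.

*Part 1. Maxima and coefficients.* For $0\le k\le H$ define

$$
G_k(t,w)=\prod_{i<k}\bigl(1+s_i^{L_i}\bigr)^d\cdot g\bigl(t,\,w_0+z_0(t),\dots,w_{k-1}+z_{k-1}(t),\,w_k,\dots,w_H\bigr).
$$

This is a polynomial of degree at most $d$ in $w$ and at most $d(N+1)\le N^2$ in $t$. The *size of a term at scale $l$* is its absolute value when $t=\varepsilon^l$ and every coordinate of $w_i$ equals $R_{li}$. Let $[G]_l$ be the largest size at scale $l$ of a term of $G$. We claim that

$$
M_l(g)\approx[G_k]_l\qquad\text{for } l\in\{k-1,k\},\ l\ge0. \tag{4.3}
$$

We use the following elementary fact. Suppose a polynomial has at most $N+1$ variables and degree at most $N^2$ in each. Take a box whose sides lie in $[-3,3]$ and have length at least $2^{-4N}$. Then the maximum of the polynomial on the box and its largest coefficient, both in absolute value, are related by $\approx$. One direction follows by summing the terms. The other follows by Lagrange interpolation at equally spaced points, one variable at a time.

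Rescale $t$ by $\varepsilon^l$ and $w_i$ by $R_{li}$. On $T_l$, the prefactor in $G_k$ lies between $1$ and $2^{dH}$. For fixed $t$, the arguments $w_i$ of $G_k$ that correspond to $T_l$ range over a box. For $i<k$ its center is zero. For $i\ge k$ its center is $z_i(t)/R_{li}$, whose entries are at most $2$ by Lemma 3.2(4).

Applying the fact for each fixed $t$, we may move all centers to zero. Applying it once more, in all the variables, gives (4.3).

*Part 2. A large term common to $G_j$ and $G_{j+1}$.* Use the variables $s=t/\varepsilon^j$ and $W_i=w_i/R_{ji}$. Write $L=L_j$, and let $W_{j,0},\dots,W_{j,L-1}$ be the coordinates of $W_j$. To obtain $G_{j+1}$ from $G_j$, we substitute

$$
W_{j,k}\ \mapsto\ W_{j,k}+\frac{s^k}{1+s^L}\qquad(0\le k<L)
$$

and multiply by $(1+s^L)^d$.

The polynomial $G_j$ has at most $\Xi=(N^2+1)(N+1)^d$ terms. Put $\Gamma=8d\,\Xi$. Let $\|G\|_*$ be the sum of the absolute values of the terms of $G$ when $s=1/\Gamma$, the coordinates of $W_j$ equal $\Gamma$, and all other variables equal $1$. This norm is submultiplicative.

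Consider a term of $G_j$, of degree $e\le d$ in $W_j$. The operation above replaces each of its $e$ factors $W_{j,k}$ by $W_{j,k}+s^LW_{j,k}+s^k$. It also replaces $d-e$ factors $1$ by $1+s^L$. Each of these $d$ replacements changes the factor by at most $2/\Gamma$ times its norm. Therefore

$$
\|G_{j+1}-G_j\|_*\le\bigl((1+2/\Gamma)^d-1\bigr)\|G_j\|_*\le\frac{\|G_j\|_*}{2\Xi}.
$$

Take a term of $G_j$ of largest $\|\cdot\|_*$-norm, and write its monomial as $t^\zeta w^\alpha$. Its norm is at least $\|G_j\|_*/\Xi$. So the coefficient of $t^\zeta w^\alpha$ in $G_{j+1}$ is at least half as large, in absolute value, as its coefficient in $G_j$.

The $\|\cdot\|_*$-norm of any term of $G_j$ differs from its size at scale $j$ by a factor of at most $\Gamma^{N^2+d}\lesssim1$. By (4.3), the chosen term has size $\gtrsim M_j(g)$ at scale $j$, both in $G_j$ and in $G_{j+1}$.

*Part 3. The neighboring scales.* Put $m=|\alpha|\le d$. For every $i$ we have $R_{j+1,i}\ge\varepsilon^{K_j}R_{ji}$. Using the chosen term in $G_{j+1}$,

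$$
M_{j+1}(g)\approx[G_{j+1}]_{j+1}\gtrsim\varepsilon^{mK_j+\zeta}M_j(g).
$$

This proves (4.1). If $j=0$, then $G_0=g$, and hence $m+\zeta\le d$.

If $j\ge1$, then $R_{j-1,i}\ge\varepsilon^{1-K_{j-1}}R_{ji}$ for every $i$. Using the chosen term in $G_j$,

$$
M_{j-1}(g)\approx[G_j]_{j-1}\gtrsim\varepsilon^{-(mK_{j-1}+\zeta-d)}M_j(g).
$$

This proves (4.2). $\square$

The function $\sqrt\ell$ has exponents close to $K_j/2$. We now show that it cannot be represented on the tubes, even roughly, as a quotient $\|g\|/\|h\|$ of degree $d$.

**Theorem 4.2.** *Let $g$ and $h$ be polynomial maps of degree at most $d$, with any number of components. If*

$$
\varepsilon\,\eta_j\|h\|^2\le\|g\|^2\le\varepsilon^{-1}\eta_j\|h\|^2\quad\text{on }T_j,\qquad j=0,\dots,H, \tag{4.4}
$$

*then $g=0$ and $h=0$.*

**Proof.** The tubes have interior points, so if one map is zero then so is the other. Suppose that both are nonzero. Taking maxima in (4.4) gives

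$$
|\Delta_j(g)-\Delta_j(h)-K_j/2|\le1\qquad(0\le j\le H-1). \tag{4.5}
$$

Fix $1\le j\le H-1$. For $F\in\{g,h\}$, let $m_F$ be the integer $m$ of Lemma 4.1, and put

$$
U_F=\Delta_{j-1}(F)-m_FK_{j-1}.
$$

Since $K_j=2K_{j-1}$, inequalities (4.1) and (4.2) yield

$$
U_F\ge-d-1,\qquad \Delta_j(F)\le2\Delta_{j-1}(F)-U_F+d+2 .
$$

By (4.5), $U_g-U_h$ is within $1$ of an odd multiple of $K_{j-1}/2$. Hence the larger of $U_g$ and $U_h$ is at least $K_{j-1}/2-d-2$. For the corresponding $F$,

$$
\Delta_j(F)\le2\Delta_{j-1}(F)-K_j/4+2d+4 .
$$

If $F=g$, then (4.5) transfers this inequality to $h$ with an additional error of $3$. In either case, the numbers $\rho_j=\Delta_j(h)/K_j$ satisfy

$$
\rho_j\le\rho_{j-1}-\frac14+\frac{2d+7}{K_j}.
$$

Lemma 4.1 at $j=0$ gives $\rho_0\le d+1/K_0$. Also $\sum_{j\ge1}1/K_j\le1/K_0$ and $K_0=2d+8$. Summing, we obtain $\rho_j\le d+1-j/4$.

For $j=H-2=4d+5$, this says $\Delta_{H-2}(h)\le-K_{H-2}/4$. But (4.2) at $j=H-1$ gives $\Delta_{H-2}(h)\ge-d-1$, a contradiction. $\square$

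## 5 A CDT subproblem without relations of low order

Given $D$, we use the construction of Section 3 with $d=4D+1$. Write $\theta=\eta_H$. Then $\theta\le\varepsilon$ and $\theta=2^{-N^{O(1)}}$. The variables of the problem are

$$
x=(w,t,\xi,\chi,p)\in\mathbb R^{n},\qquad n=N+4=2^{16D+11}(8D+10)+4\le2^{17D+15}.
$$

Abbreviating $a=a(w)$, $b=b(w)$ and $\ell=\ell(w)$, define the quadratic functions

$$
\begin{aligned}
A_0&=\|b\|^2+\chi^2+tp-N^{-4}\ell^2,\\
A_1&=2a^Tb+2\xi\chi+\theta^{-2}t\ell+p,\\
A_2&=\|a\|^2+\xi^2+\theta^{-2}\ell .
\end{aligned}
$$

Apart from the term $N^{-4}\ell^2$, the functions $A_2$, $A_1/2$ and $A_0$ are the Lorentz products of the vectors $(a,\xi,\theta^{-2}\ell,1)$ and $(b,\chi,p,t)$. Expanding gives

$$
A_0-tA_1+t^2A_2=\|r(t,w)\|^2+(\chi-t\xi)^2-N^{-4}\ell^2. \tag{5.1}
$$

Finally, put $\mu=\theta^8$ and

$$
B=A_2+\theta^5(t^2+\chi^2)+\theta^{24}p^2,
$$

$$
q_0=A_0-\frac{B}{4\mu^2},\qquad q_1=B+\mu A_1,\qquad q_2=B-\mu A_1 .
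$$

All coefficients are rational and have bit length $n^{O(1)}$.

**Proof of Theorem 2.2.** We verify the three assertions in turn.

*Part 1. The constraints.* Let $V=\|a\|^2+\xi^2+t^2+\chi^2$. The quadratic part of $B$ is at least $\theta^5V+\theta^{24}p^2$. Since $\|w\|\le\|a\|$ and $\|c\|\le N$, the quadratic part of $A_1$ is at most $N\theta^{-2}V$ in absolute value. As $\mu N\theta^{-2}<\theta^5$, both $q_1$ and $q_2$ are strictly convex.

Take $w=2z(0)$, $t=\xi=\chi=0$ and $p=-2a^Tb$. Because $\ell(z(0))=\theta$ and $\ell(0)=1+\theta$, we have $\ell(w)=\theta-1$. Also $\|a\|_\infty\le2$ and $\|b\|_\infty\le3$. Hence $A_1=0$ and

$$
B\le4N+\theta^{-2}(\theta-1)+144N^2\theta^{24}<0 .
$$

This is a Slater point.

*Part 2. The optimal value.* Suppose that $x$ is feasible and $q_0(x)\le\theta^3$. Feasibility gives $A_2\le B\le-\mu|A_1|$. In particular $\ell\le0$. By (5.1),

$$
\|r\|^2-N^{-4}\ell^2\le\theta^3+\frac B{4\mu^2}-\frac{|t|B}{\mu}+t^2B
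=\theta^3+B\Bigl(|t|-\frac1{2\mu}\Bigr)^2\le\theta^3 .
$$

Thus $N^2\|r\|\le|\ell|+N^2\theta^{3/2}$. Since $\ell\le0\le f(t)$, inequality (3.2) gives

$$
|\ell|+\theta\le\tfrac12\bigl(|\ell|+N^2\theta^{3/2}\bigr),
$$

which is impossible. Therefore $v(CDT)>\theta^3$.

*Part 3. Relations.* Suppose that (2.1) is a nontrivial relation of order $D$. We evaluate it at complex points where $\xi$ and $\chi$ are imaginary, the other coordinates are real, and all three $q_i$ are negative.

*Part 3.1. The points.* For parameters $\beta_1,\beta_2,\beta_3$ put

$$
\tau=t+\beta_1,\qquad \kappa=1+\theta^5\tau^2,\qquad 
E=\frac{\theta^{-2}\ell+\|a\|^2+\theta^5t^2+\beta_3}{\kappa}.
$$

Complete $(t,w)$ to a point $x$ by requiring

$$
\xi^2=-E,\qquad\chi=\tau\xi,\qquad p=\beta_2-2a^Tb+2\tau E-\theta^{-2}t\ell. \tag{5.2}
$$

At this point

$$
A_1=\beta_2,\qquad A_2=-\beta_3-\theta^5(t^2-\tau^2E),\qquad B=-\beta_3+\theta^{24}p^2. \tag{5.3}
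$$

Now let $\beta\in[\theta^{19},2\theta^{19}]^3$ and $(t,w)\in T_j$. By Lemma 3.2, we have $\theta\le\ell\le3$, $\|a\|^2\le4N$ and $|a^Tb|\le6N$. Also $|\tau|\le2$. It follows that

$$
\tfrac12\theta^{-2}\ell\le E\le2\theta^{-2}\ell,\qquad |p|\le30\theta^{-2},\qquad|A_2|\le25\theta^3. \tag{5.4}
$$

In particular $\xi$ is purely imaginary. Since $\theta^{24}p^2\le900\theta^{20}$, equations (5.3) give $|B|\le2\theta^{19}$ and

$$
\tfrac12\theta^{19}\le-q_i(x)\le3\theta^{19}\qquad(i=1,2). \tag{5.5}
$$

For the objective, (5.1) gives

$$
-q_0(x)=N^{-4}\ell^2-\|r\|^2+\Bigl(\beta_1^2E-t\beta_2+t^2A_2+\frac B{4\mu^2}\Bigr).
$$

The bracket has absolute value at most $30\theta^3\le N^{-4}\ell^2/4$. By Lemma 3.2(2),

$$
\tfrac12N^{-4}\ell^2\le-q_0(x)\le2N^{-4}\ell^2. \tag{5.6}
$$

*Part 3.2. The substituted polynomials.* Under (5.2), the quantities $\kappa$, $\kappa t$, $\kappa w$, $\kappa p$ and $(\kappa\xi)^2$ are polynomials of degree at most $4$ in $(t,w)$, and $\kappa\chi=\tau\kappa\xi$. Hence every polynomial $P(x)$ of degree at most $D$ satisfies

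$$
\kappa^DP(x)=g_P+\xi h_P, \tag{5.7}
$$

where $g_P,h_P$ are real polynomials in $(t,w,\beta)$, of degree at most $4D$ in $(t,w)$.

Every real $x$ with $\xi\ne0$ satisfies (5.2) for some real $\beta$. Indeed, take

$$
\beta_1=\chi/\xi-t,\qquad\beta_2=A_1(x),\qquad\beta_3=-A_2(x)-\theta^5(t^2+\chi^2).
$$

So $P\ne0$ implies $(g_P,h_P)\ne0$.

Write $\sigma_I=\sum_kP_{Ik}^2$. Some $P_{Ik}$ is nonzero. We can therefore fix $\beta\in[\theta^{19},2\theta^{19}]^3$ so that the polynomials $g_{P_{Ik}},h_{P_{Ik}}$ in $(t,w)$ are not all zero.

*Part 3.3. The contradiction.* On the tubes, the products $\pi_I=\prod_{i\in I}(-q_i(x))$ are real and positive. Multiply (2.1) by $\kappa^{2D}$, insert (5.7) and take real parts. This gives

$$
\sum_{I,k}\pi_I\,g_{P_{Ik}}^2=E\sum_{I,k}\pi_I\,h_{P_{Ik}}^2\qquad\text{on every }T_j. \tag{5.8}
$$

Put $\lambda_0=N^{-2}\ell(w)$, $\lambda_1=\lambda_2=\theta^{19/2}$ and $\lambda_I=\prod_{i\in I}\lambda_i$. By (5.5) and (5.6), we have $\frac18\le\pi_I/\lambda_I^2\le18$. Consider the polynomial maps

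$$
g=\bigl(\lambda_I\,g_{P_{Ik}}\bigr)_{I,k},\qquad h=\bigl(\theta^{-1}\lambda_I\,h_{P_{Ik}}\bigr)_{I,k}.
$$

They have degree at most $4D+1=d$, and are not both zero. By (5.4) and (5.8),

$$
\tfrac1{288}\,\ell\,\|h\|^2\le\|g\|^2\le288\,\ell\,\|h\|^2\qquad\text{on every }T_j .
$$

Together with Lemma 3.2(1), this implies (4.4), contrary to Theorem 4.2. $\square$

## 6 Consequences

In this section $q_0,q_1,q_2$ are the functions of Theorem 2.2, so that $D\ge(\log_2n-15)/17$.

We first consider splitting the feasible region. A *refutation of degree $\Delta$* of a system $p_1,\dots,p_k\ge0$ is an identity $1+\sum_I\sigma_I\prod_{i\in I}p_i=0$ in which each $\sigma_I$ is a sum of squares and each term has degree at most $\Delta$. A *branching* on a polynomial $F$ creates two systems, by adding $F\ge0$ and $-F\ge0$ respectively.

**Corollary 6.1.** *Suppose that a branching tree starts from $q_0,q_1,q_2\le0$ and has $b$ leaves, each with a refutation of degree $\Delta$. Then $b\Delta>2D$.*

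**Proof.** Refutations of the two children of a node can be written as

$$
1+\tau_1=-F\tau_2,\qquad 1+\tau_3=F\tau_4 .
$$

Here each $\tau_i$ is a sum of products of the constraints at that node, with sum-of-squares coefficients. Multiplying gives

$$
(1+\tau_1)(1+\tau_3)+F^2\tau_2\tau_4=0.
$$

This refutes the node, with degree at most the sum of the two degrees. The root therefore has a refutation of degree $b\Delta$. If $b\Delta\le2D$, it is a nontrivial relation of order $D$. $\square$

Next we turn to the theorem of Finsler and Calabi [11], which underlies the rank-one decomposition in [2]. Two real quadratic forms in at least three variables have no common nontrivial real zero if and only if some linear combination of them is positive definite. For any number of forms without such a zero, the real Nullstellensatz provides a substitute: an even power of each variable, plus a sum of squares, lies in the ideal that they generate. For three forms the degree required is already unbounded.

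**Corollary 6.2.** *There are three quadratic forms $F_0,F_1,F_2$ in the $n+4$ variables $(x_0,x,u_0,u_1,u_2)$, with no common nontrivial real zero, having the following property. For $e\le D$, no form*

$$
x_0^{2e}+\sum_kP_k^2,\qquad\text{with } P_k \text{ forms of degree } e,
$$

*belongs to the ideal $(F_0,F_1,F_2)$.*

**Proof.** Put $F_i=x_0^2q_i(x/x_0)+u_i^2$. A common real zero with $x_0\ne0$ would contradict $v(CDT)>0$. If $x_0=0$, the strict convexity of $q_1$ forces $x=0$, and then $u=0$.

Suppose that a form as in the statement lies in the ideal, and set $x_0=1$. Any polynomial $P(x,u)$ can be written as $\sum_IP_I(x,u_0^2,u_1^2,u_2^2)\prod_{i\in I}u_i$. The average of $P^2$ over the eight sign changes of $u$ is

$$
\sum_IP_I^2\prod_{i\in I}u_i^2. \tag{6.1}
$$

Average the assumed identity in this way and substitute $u_i^2=-q_i(x)$. Degrees do not increase, and the $F_i$ become zero. The result is a relation of order $D$ in which $\sigma_\emptyset-1$ is a sum of squares, a contradiction. $\square$

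Finally, we obtain a lower bound in Hilbert's 17th problem for quartics of a very restricted shape. For unrestricted quartics, larger lower bounds are known [7].

**Corollary 6.3.** *There are quadratic polynomials $p_0,p_1,p_2$ in $n+3$ variables and a constant $\gamma>0$ such that $F=p_0^2+p_1^2+p_2^2-\gamma$ is positive everywhere, and $\sigma F$ is not a sum of squares for any nonzero sum of squares $\sigma$ of degree at most $2D-4$.*

**Proof.** Let $p_i=q_i(x)+u_i^2$. The function $\sum_ip_i^2$ is coercive and has no real zero. Choose a positive $\gamma$ below its minimum.

We first show that, for all sufficiently small $\beta\in\mathbb R^3$, the functions $q_i-\beta_i$ have no nontrivial relation of order $D$. Otherwise, take such relations along a sequence $\beta\to0$. Scale them so that the positive semidefinite Gram matrices of their $\sigma_I$ have total trace one. A convergent subsequence gives a nontrivial relation among the $q_i$, contrary to Theorem 2.2.

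Now suppose that $\sigma F=\tau$ is a sum of squares. Both $\sigma$ and $\tau$ are sums of squares of polynomials of degree at most $D$. Average as in (6.1), and substitute $u_i^2=\beta_i-q_i(x)$. Denoting the results by $\tilde\sigma$ and $\tilde\tau$, we obtain

$$
\bigl(\gamma-\|\beta\|^2\bigr)\tilde\sigma+\tilde\tau=0 .
$$

For small $\beta$, this is a relation of order $D$ among the $q_i-\beta_i$. Since $\sigma\ne0$, it is nontrivial for generic $\beta$, a contradiction. $\square$
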